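\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{discussion}[theorem]{Discussion}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\USA}{\mathit{USA}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
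\allowdisplaybreaks

\begin{document}

\title[Convex Expectations with Memory]{One-Dimensional Distributions of\\ Convex Expectations with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Criens and Kupper showed that a convex expectation on path space is determined by its finite-dimensional distributions, and by its one-dimensional distributions in the Markovian case. We ask what the one-dimensional distributions determine without the Markov property, when they are known from every time and every history. For diffusive convex expectations the answer depends on how forecasts react to the recent past. If the reaction is Lipschitz in \(L^p\) for some \(p<2\), the one-dimensional distributions determine the expectation. For \(p>2\), no fixed number of dimensions is enough. For every \(n\) we construct a scalar driftless SDE, with a continuous and uniformly elliptic path-dependent coefficient, whose \(n\)-dimensional marginals are unique from every history. Nevertheless, it has a continuum of Feller families of strong solutions, each Lipschitz in the above sense for all \(p>2\). Hence the Stroock--Varadhan uniqueness criterion fails on path space, and a homogeneous sublinear expectation can be linear on all functions of \(n\) time points without being linear.

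\smallskip\noindent
\emph{Key words:} Convex expectation, evolutionary semigroup, comparison principle, marginal distributions, path-dependent martingale problem

\smallskip\noindent
\emph{AMS 2020 Subject Classification:} Primary 60G65; 60H10. Secondary 47D07; 60G44; 93E20
\end{abstract}

\maketitle

\section{Introduction}

A classical way to prove uniqueness in law for the equation
\[
dY_s=\sigma(s,Y_s)\,dW_s,\qquad Y_t=x,
\]
is to show that the law of each single variable \(Y_s\) is unique for every \((t,x)\); see \cite[Theorem~6.2.3]{SV} and \cite[Theorem~4.4.2]{EK}. The reason is the identity
\begin{equation}\label{eq:intro}
E\big[f(Y_r)g(Y_s)\big]=E\big[f(Y_r)\,E[g(Y_s)\mid\cF_r]\big],\qquad r<s,
\end{equation}
whose right side is again the expectation of a function of one variable. Criens and Kupper \cite{CK} carried this principle over to time-consistent convex expectations \(\cE\) on path space. They proved that, in the absence of fixed times of discontinuity, \(\cE\) is determined by its finite-dimensional distributions \cite[Theorem~2.12]{CK}. If \(\cE\) is also Markovian and continuity preserving, it is determined by the quantities
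\begin{equation}\label{eq:oneD}
\cE_t\big(f(X_s)\big)(\omega),\qquad t<s,\quad\omega\in\Omega,\quad f\in C_b,
\end{equation}
see \cite[Theorem~4.4]{CK}.

In their framework the data \eqref{eq:oneD} make sense without any Markov property, and they are given for \emph{every} history \(\omega\). In discrete time they would determine \(\cE\) by backward induction. In continuous time there is no induction step. Moreover, the inner expectation in \eqref{eq:intro} now depends on the whole path up to time \(r\). This leads to the question of this paper:
\begin{center}
\emph{Do the one-dimensional distributions \eqref{eq:oneD} determine a convex expectation with memory?}
\end{center}

\smallskip
We have two \emph{main results}. Say that \(\cE\) has \(L^p\)-memory if, for smooth test functions \(\varphi\) and a fixed present value, \(\cE_t(\varphi)\) is Lipschitz in the \(L^p\)-norm of the recent past. Markovian expectations and control problems with Lipschitz dependence on moving averages have \(L^1\)-memory. The first result, Theorem~\ref{thm:comp}, concerns a convex expectation \(\hE\) with increments of Brownian size and \(L^p\)-memory for some \(p<2\). For an arbitrary convex expectation \(\cE\), it states that
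\[
\cE_t(f(X_s))\le\hE_t(f(X_s))\ \text{ for all }t<s,\ f\in C_b\quad\Longleftrightarrow\quad\cE\le\hE .
\]

The second result, Theorem~\ref{thm:main}, takes up most of the paper. It shows that the general answer is negative and that the exponent \(2\) cannot be increased. For every \(n\) we construct a continuous non-anticipative \(\sigma\), uniformly as close to \(1\) as we like, such that the scalar equation
\begin{equation}\label{eq:SDE}
dY_s=\sigma(s,Y)\,dW_s\quad(s\ge t),\qquad Y=\omega\ \text{ on }(-\infty,t],
\end{equation}
has unique \(n\)-dimensional marginals for every \((t,\omega)\). Yet its solutions give rise to a continuum of different linear expectations. All of them are Feller and have \(L^p\)-memory for every \(p>2\). The borderline case \(p=2\) is not decided here.

\smallskip
There are several \emph{consequences}. First, the value function of a controlled delay equation with \(L^p\)-Lipschitz coefficients, \(p<2\), is the only convex expectation with its one-dimensional distributions. Second, uniqueness of marginals does not imply uniqueness for path-dependent martingale problems, even for continuous elliptic coefficients in dimension one. Third, the dimension in \cite[Theorem~2.12]{CK} cannot be bounded, even for homogeneous Feller expectations. Finally, model uncertainty can be invisible to all payoffs that depend on at most \(n\) dates, at all times and after all histories.

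\smallskip
We turn to \emph{earlier work}. The identification results of \cite{CK} rest on Bartl's duality \cite{Bartl}, and they have since been extended in two directions. Criens, Hartmann and Kupper \cite{CHK} prove the finite-dimensional comparison for functionals that preserve only non-negative constants. Park, Criens and Park \cite{PCP} show that sublinear Markov semigroups determine their stable structures of laws, without Feller or uniqueness assumptions. Both papers use the Markov property to pass from one-dimensional distributions to path space.

On the negative side, many processes are known to share marginals with Brownian motion. F\"ollmer, Wu and Yor \cite{FWY} match all \(n\)-dimensional marginals, and \cite{BLPS} gives continuous Markov martingales with Brownian one-dimensional marginals. These examples match distributions seen from the initial time. Brigo and Mercurio \cite{BM} match transition laws along a fixed grid. Abedi, Bechtold and Rehmeier \cite{ABR} show that Markov processes in McKean's sense, whose transitions depend on the current law, are not determined by their one-dimensional marginals. For ill-posedness of scalar equations with continuous elliptic coefficients, see Barlow \cite{Barlow}. Our point is not non-uniqueness as such, but that it cannot be seen in the marginals from any time and any history. We know of no earlier example of this among Feller families.

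The proofs use some familiar devices. Theorem~\ref{thm:comp} is proved by a replacement argument in the manner of Lindeberg \cite{Lind}. The counterexample uses the one-time pad \cite{Shannon}. As in \cite{FWY}, it exploits that \(n\) dates cannot meet \(n+1\) disjoint intervals. Passing information up from arbitrarily short intervals goes back to Tsirelson \cite{Tsi}.

\smallskip
Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:comp} proves the comparison result and Section~\ref{sec:example} constructs the counterexample. Section~\ref{sec:hom} derives its homogeneous and sublinear versions, and Section~\ref{sec:related} interprets the results. A duality lemma is proved in the appendix.

\section{Convex expectations, their distributions and their memory}\label{sec:setting}

This section recalls what we need from \cite{CK} and introduces our two regularity conditions. Theorem numbers refer to the version of \cite{CK} that contains the Laplace principle.

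\subsection{The path space and convex expectations}
Let \(\Omega=C(\R;\R^d)\) carry the local uniform topology. We write \(X\) for the coordinate process, \(\cF_t=\sigma(X_s,\,s\le t)\), \(\theta_t\omega=\omega(\cdot+t)\), and \([\omega]_t\) for the set of paths that equal \(\omega\) on \((-\infty,t]\). The Borel probability measures \(\mathfrak P(\Omega)\) carry the weak topology, and \(\USA_b\) denotes the bounded upper semianalytic functions. The following is \cite[Definition~2.1]{CK}, rephrased by means of \cite[Lemma~2.3]{CK}.

\begin{definition}\label{def:CE}
A \emph{convex expectation} is a map \(\cE\colon\USA_b(\Omega)\to\USA_b(\R\times\Omega)\), written \(\cE_t(\varphi)(\omega)\), such that for all \(t<s\):
\begin{enumerate}
\item[(a)] \(\cE_t(\varphi)\) depends only on the path up to time \(t\), and \(\cE_t(\varphi)=\varphi\) if \(\varphi\) does;
\item[(b)] \(\cE_t\) is monotone and convex;
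\item[(c)] \(\cE_t(\varphi)\) is \(\cF_t\)-measurable for \(\varphi\in C_b(\Omega)\);
\item[(d)] \(\cE_t\circ\cE_s=\cE_t\);
\item[(e)] \(\cE_t(\varphi_k)\to\cE_t(\varphi)\) if \(\varphi_k\nearrow\varphi\) in \(\USA_b(\Omega)\), or if \(C_b(\Omega)\ni\varphi_k\searrow\varphi\in\USA_b(\Omega)\).
\end{enumerate}
It is \emph{sublinear} if it is positively homogeneous in \(\varphi\), and \emph{homogeneous} if \(\cE_t(\varphi)=\cE_0(\varphi\circ\theta_{-t})\circ\theta_t\).
\end{definition}

We call \(\cE\) \emph{linear} if each \(\cE_t(\cdot)(\omega)\) is the integral against a probability measure. We call it \emph{Feller} if \((t,\omega)\mapsto\cE_t(\varphi)(\omega)\) is continuous for all \(\varphi\in C_b(\Omega)\). Its \emph{\(n\)-dimensional distributions} are the numbers
\[
\cE_t\big(f(X_{s_1},\dots,X_{s_n})\big)(\omega),\qquad(t,\omega)\in\R\times\Omega,\quad s_1,\dots,s_n>t,\quad f\in C_b(\R^{dn}).
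\]

By \cite[Theorem~2.6]{CK} and its proof, every convex expectation has a penalty function \(\alpha\) with
\begin{align}
\cE_t(\varphi)(\omega)&=\sup_{P\in\mathfrak P(\Omega)}\big(E^P[\varphi]-\alpha(t,\omega,P)\big),\qquad\varphi\in\USA_b(\Omega),\label{eq:rep}\\
\alpha(t,\omega,P)&=\sup_{\varphi\in C_b(\Omega)}\big(E^P[\varphi]-\cE_t(\varphi)(\omega)\big).\label{eq:dual}
\end{align}
The function \(\alpha(t,\omega,\cdot)\) is convex, has compact sublevel sets and infimum \(0\), and is finite only if \(P([\omega]_t)=1\). In particular, \(\cE_t\) commutes with the addition of constants. If \(\varphi\) and \(\varphi'\) are bounded by \(M\), then
\begin{equation}\label{eq:level}
|\cE_t(\varphi)-\cE_t(\varphi')|(\omega)\le\sup\big\{E^P|\varphi-\varphi'|\colon\alpha(t,\omega,P)\le2M+1\big\}.
\end{equation}

\subsection{Increments and memory}
Let \(\sS\) be the set of functions
\begin{equation}\label{eq:test}
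\varphi=g\Big(\int_\R\phi(r)X_r\,dr\Big),\qquad g\in C^2_b(\R^k),\quad\phi\in C_c(\R;\R^{k\times d}),\quad k\in\N .
\end{equation}
It is a subalgebra of \(C_b(\Omega)\) that contains the constants and separates points.

\begin{definition}
Let \(\cE\) be a convex expectation and \(p\in[1,\infty)\).
\begin{enumerate}
\item[(i)] \(\cE\) is \emph{diffusive} if for every \(T>0\) there is \(c>0\) such that
\[
\cE_t\Big(N\wedge\frac{c\,|X_s-X_t|^2}{s-t}\Big)\le1\quad\text{on }\Omega,\quad\text{for all }-T\le t<s\le T\text{ and }N\in\N .
\]
\item[(ii)] \(\cE\) has \emph{\(L^p\)-memory} if for all \(\varphi\in\sS\) and \(T>0\) there is \(C<\infty\) such that
\[
|\cE_t(\varphi)(\omega)-\cE_t(\varphi)(\omega')|\le C\,\|\omega-\omega'\|_{L^p(t-1,t)}
\]
whenever \(|t|\le T\) and \(\omega=\omega'\) on \((-\infty,t-1]\cup\{t\}\).
\end{enumerate}
\end{definition}

\begin{discussion}\label{disc:def}
(a) By \eqref{eq:rep}, the inequality in (i) is equivalent to
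\begin{equation}\label{eq:diff}
E^P|X_s-X_t|^2\le c^{-1}\big(1+\alpha(t,\omega,P)\big)(s-t)\quad\text{for all }\omega\text{ and }P.
\end{equation}
In (i) we may replace \(X_t\) by the constant \(\omega(t)\). So (i) is an upper bound on the one-dimensional distributions.

(b) Condition (ii) gets weaker as \(p\) grows. It requires no regularity in the present value \(\omega(t)\).

(c) Suppose that the finite-dimensional distributions of \(\cE_t(\cdot)(\omega)\) depend on \(\omega\) only through \(\omega(t)\). For Markovian, continuity preserving expectations this follows from the induction in the proof of \cite[Theorem~4.4]{CK}. By Riemann sums, tightness and \eqref{eq:level}, the number \(\cE_t(g(y+\int_t^\infty\phi X\,dr))(\omega)\) then also depends on \(\omega\) only through \(\omega(t)\). It is Lipschitz in \(y\), so \(\cE\) has \(L^1\)-memory.
\end{discussion}

\section{A comparison result for convex expectations without Markovian structure}\label{sec:comp}

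We now show that below the exponent \(2\) the order of convex expectations can be read from their one-dimensional distributions.

\begin{theorem}\label{thm:comp}
Let \(\cE\) and \(\hE\) be convex expectations. Assume that \(\hE\) is diffusive and that at least one of the two has \(L^p\)-memory for some \(p<2\). Then the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] \(\cE_t(f(X_s))\le\hE_t(f(X_s))\) on \(\Omega\), for all \(t<s\) and \(f\in C_b(\R^d)\).
\item[\textup{(ii)}] \(\cE\le\hE\) on \(\USA_b(\Omega)\).
\end{enumerate}
In particular, a diffusive convex expectation with \(L^p\)-memory for some \(p<2\) is the only convex expectation with its one-dimensional distributions.
\end{theorem}

For \(t<s\), let \(\pi_{t,s}\omega\) be the continuous path that equals \(\omega\) up to time \(t\), is affine on \([t,s]\), and equals \(\omega(s)\) on \([s,\infty)\).

\begin{lemma}\label{lem:step}
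Let \(\cE\) be diffusive, \(p\le2\) and \(M,T>0\). There is \(C<\infty\) with the following property. Let \(-T\le t<s\le T\) with \(h:=s-t\le1\). Let \(u\) be a Borel function with \(|u|\le M\) such that \(|u(\omega)-u(\omega')|\le M\|\omega-\omega'\|_{L^p(t,s)}\) whenever \(\omega=\omega'\) on \((-\infty,t]\cup\{s\}\). Then
\[
\|\cE_t(u)-\cE_t(u\circ\pi_{t,s})\|_\infty\le Ch^{1/p+1/2}.
\]
\end{lemma}

\begin{proof}
For \(r\in[t,s]\) we have \(|X_r-(\pi_{t,s}X)_r|\le|X_r-X_t|+|X_s-X_t|\). H\"older's inequality gives
\[
|u-u\circ\pi_{t,s}|\le Mh^{1/p-1/2}\Big(\int_t^s\big(|X_r-X_t|+|X_s-X_t|\big)^2dr\Big)^{1/2}.
\]
If \(\alpha(t,\omega,P)\le2M+1\), the integral has \(P\)-expectation at most \(4c^{-1}(2M+2)h^2\) by \eqref{eq:diff}. Now use \eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Only (i) \(\Rightarrow\) (ii) needs proof. By (i) and Discussion~\ref{disc:def}(a), \(\cE\) is diffusive too.

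\emph{Step 1: Comparison on \(\sS\).} Fix \(t\in\R\), \(\varphi\in\sS\), and \(T>|t|\) such that \(\varphi\) is \(\cF_T\)-measurable. For large \(K\), put \(h=(T-t)/K\) and \(t_i=t+ih\). Let \(u_i=\hE_{t_i}(\varphi)\) if \(\hE\) has \(L^p\)-memory, and \(u_i=\cE_{t_i}(\varphi)\) otherwise. These functions are Borel by Definition~\ref{def:CE}(c).

On each set \([\omega]_{t_i}\), the function \(u_{i+1}\circ\pi_{t_i,t_{i+1}}\) is a bounded Borel function of \(X_{t_{i+1}}\). Lemma~\ref{lem:borel} extends (i) to such functions, so
\[
\cE_{t_i}(u_{i+1}\circ\pi_{t_i,t_{i+1}})\le\hE_{t_i}(u_{i+1}\circ\pi_{t_i,t_{i+1}}).
\]
Applying Lemma~\ref{lem:step} on both sides, we get
\[
\cE_{t_i}(u_{i+1})\le\hE_{t_i}(u_{i+1})+Ch^{1/p+1/2},
\]
with \(C\) independent of \(i\) and \(K\). Let \(e_i=\sup_\Omega(\cE_{t_i}(\varphi)-\hE_{t_i}(\varphi))\). For either choice of the \(u_i\), the tower property and monotonicity yield \(e_i\le e_{i+1}+Ch^{1/p+1/2}\). Since \(e_K=0\), we have \(e_0\le C(T-t)h^{1/p-1/2}\). This tends to \(0\) as \(K\to\infty\), because \(p<2\).

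\emph{Step 2: Extension.} Fix \((t,\omega)\), \(\delta>0\) and \(\varphi\in C_b(\Omega)\), and put \(M=\|\varphi\|_\infty+1\). Let \(\alpha,\ha\) be the two penalty functions at \((t,\omega)\). By Prokhorov's theorem there is a compact set \(A\) with \(P(A^c)\le\delta\) whenever \(\alpha(P)\wedge\ha(P)\le2M+1\). The Stone--Weierstrass theorem and a smooth truncation give \(\varphi'\in\sS\) with \(|\varphi'|\le M\) and \(|\varphi-\varphi'|\le\delta\) on \(A\). By Step~1 and \eqref{eq:level},
\[
\cE_t(\varphi)(\omega)\le\hE_t(\varphi)(\omega)+2(1+2M)\delta .
\]
Hence \(\cE\le\hE\) on \(C_b(\Omega)\). Then \(\ha\le\alpha\) by \eqref{eq:dual}, and (ii) follows from \eqref{eq:rep}.

For the last assertion, apply the equivalence in both directions.
\end{proof}

\begin{remark}
The proof also gives a reconstruction formula of Chernoff type. Let \(\cE\) be diffusive with \(L^p\)-memory, \(p<2\). In the notation of Step~1, the operators \(Q_iu=\cE_{t_i}(u\circ\pi_{t_i,t_{i+1}})\) evaluate \(\cE_{t_i}(\cdot)(\omega)\) only on functions of \(X_{t_{i+1}}\). They are contractions for the supremum norm, so Lemma~\ref{lem:step} gives
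\[
\|\cE_t(\varphi)-Q_0Q_1\cdots Q_{K-1}\varphi\|_\infty\le CK^{1/2-1/p}.
\]
\end{remark}

\begin{example}
Let \(\hE\) be the value function of a relaxed control problem as in \cite[Theorem~2.21]{CK}, with compact action space and bounded continuous coefficients. Suppose that, uniformly in time and action, the drift and the volatility at time \(s\) are Lipschitz for
\[
|\omega(s)-\omega'(s)|+\|\omega-\omega'\|_{L^p(s-R,s)},
\]
where \(R>0\) and \(p<2\). Since the coefficients are bounded, \(\hE\) is diffusive.

Let \(\omega=\omega'\) on \((-\infty,t-1]\cup\{t\}\). Represent a control rule started at \((t,\omega)\) as the solution \(Y\) of an equation driven by martingale measures \cite[Theorem~IV-2]{EM}. Let \(Y'\) solve the same equation from \((t,\omega')\), with the same control and noise. The two running costs agree, and Gronwall's lemma gives \(E\sup_{[t,T]}|Y-Y'|^2\le C\|\omega-\omega'\|^2_{L^p(t-1,t)}\). Thus \(\hE\) has \(L^p\)-memory. By Theorem~\ref{thm:comp}, any convex expectation with the same one-dimensional distributions has this control representation on all of \(\USA_b(\Omega)\).
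\end{example}

\section{Feller expectations with the same \texorpdfstring{\(n\)}{n}-dimensional distributions}\label{sec:example}

In this section \(d=1\). A \emph{solution from \((t,\omega)\)} is a weak solution of \eqref{eq:SDE} on any filtered probability space.

\begin{theorem}\label{thm:main}
Let \(n\in\N\) and \(\eps\in(0,\frac12]\). There is a continuous non-anticipative function \(\sigma\colon\R\times\Omega\to[1-\eps,1+\eps]\) with the following properties.
\begin{enumerate}
\item[\textup{(i)}] For all \((t,\omega)\) and \(s_1,\dots,s_n>t\), the joint law of \((Y_{s_1},\dots,Y_{s_n})\) and the volatility path \(\sigma(\cdot,Y)\) is the same for all solutions \(Y\) from \((t,\omega)\).
\item[\textup{(ii)}] For every \(\lambda\in[-\frac12,\frac12]\) there are laws \(P^\lambda_{t,\omega}\) of strong solutions from \((t,\omega)\) such that
\[
\cE^\lambda_t(\varphi)(\omega):=E^{P^\lambda_{t,\omega}}[\varphi]
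\]
is a linear Feller expectation. It is diffusive and has \(L^p\)-memory for every \(p>2\).
\item[\textup{(iii)}] For every \(\omega\), the laws \(P^\lambda_{0,\omega}\), \(\lambda\in[-\frac12,\frac12]\), are mutually singular.
\end{enumerate}
In particular, the \(\cE^\lambda\) are distinct and have the same \(n\)-dimensional distributions.
\end{theorem}

\begin{discussion}
Here is the idea. We fill the time interval \([0,1)\) with a binary tree of disjoint cells, each lying to the right of its descendants. A cell receives a message, namely the average of what can be read from its two children. It draws a random key from the path, encrypts the message, and writes the result into the volatility.

Since the tree has no leaves, the equation does not determine the message. The number \(\lambda\) is a boundary value at infinite depth. An observer of \(n\) dates misses part of every new key and learns nothing about \(\lambda\). The averaging makes the influence of any short time interval small, which gives the Feller property.
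\end{discussion}

The proof occupies the next four subsections.

\subsection{The coefficient}
Let \(V\) be the set of finite binary words and let \(|v|\) be the length of \(v\), also called its level. Put
\[
\eps_j=\frac{\eps}{j+1},\qquad\eta_j=\frac1{50(j+1)^2},\qquad N_j=\big\lceil2(\eps_j\eta_j)^{-2}\big\rceil,\qquad j\ge0 .
\]
We will use that
\begin{equation}\label{eq:sums}
\Lambda_j:=\prod_{l\ge j}(1+5\eta_l)\le2,\qquad\zeta_j:=3\sum_{l>j}\eta_l\le\frac1{j+1}.
\end{equation}

Define half-open \emph{blocks} \(B_v\) of length \(2^{-|v|}/(|v|+1)\) recursively. Let \(B_\varnothing=[0,1)\), and divide \(B_v\), from left to right, into \(B_{v0}\), \(B_{v1}\) and the \emph{cell} \(I_v=[a_v,b_v)\). The cells are pairwise disjoint. A cell of level \(j\) has length \(2^{-j}/((j+1)(j+2))\le2^{-j}\).

Divide each cell of level \(j\) into \(n+1+2N_j\) \emph{slots} of equal length \(\tau_j\). The first \(n+1\) are the \emph{key slots} and form the set \(\mathcal K_v\). The others are the \emph{signal slots}, which we split into two sets \(\mathcal A_{v,1}\) and \(\mathcal A_{v,2}\) of size \(N_j\). Note that \(\eps_j^{-1}\) and \(2^{-j}\tau_j^{-1}\) grow polynomially in \(j\).

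Fix \(\psi,\rho\in C_c^\infty((0,1))\) with \(\int\psi=0\), \(\int\psi^2=1\), \(0\le\rho\le1\), and \(\rho=1\) on the support of \(\psi\). For a slot \(S=[a,a+\tau)\), set
\[
\psi_S=\tau^{-1/2}\psi\Big(\frac{\cdot-a}\tau\Big),\qquad\rho_S=\rho\Big(\frac{\cdot-a}\tau\Big),\qquad\xi_S(\omega)=-\int\psi_S'(r)\,\omega(r)\,dr ,
\]
and let \(\rho_{v,k}=\sum_{S\in\mathcal A_{v,k}}\rho_S\). The functional \(\xi_S\) is a continuous version of \(\int\psi_S\,d\omega\). It depends only on the increments of \(\omega\) in \(S\).

Let \(\Phi\) be the standard normal distribution function. Let \(\chi\) be the projection of \(\R\) onto \([-\frac12,\frac12]\), and \(\Pi\) the projection of \(\mathbb C\) onto the closed disc of radius \(2\) about \(0\). For \(|m|\le\frac12\), let \(z(m)=\sqrt{1-m^2}+\ii m\). Then \(|z|=1\) and \(z\) is \(2\)-Lipschitz. The real and imaginary parts of \(c\in\mathbb C\) are written \(c^1\) and \(c^2\). For \(|v|=j\), define continuous functions on \(\Omega\) by
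\begin{align*}
\kappa_v&=\exp\Big(2\pi\ii\sum_{S\in\mathcal K_v}\Phi(\xi_S)\Big)&&\text{(key)},\\
\hat c_v^{\,k}&=\frac1{\eps_j}\Big(\frac{\sqrt{\pi/2}}{N_j}\sum_{S\in\mathcal A_{v,k}}|\xi_S|-1\Big),\quad k=1,2&&\text{(estimated cipher)},\\
R_v&=\chi\big(\operatorname{Im}(\overline{\kappa_v}\,\Pi(\hat c_v))\big)&&\text{(reading)},\\
m_v&=\tfrac12(R_{v0}+R_{v1})&&\text{(message)},\\
c_v&=\kappa_v\,z(m_v)&&\text{(cipher)}.
\end{align*}
These definitions are not recursive: \(R_v\) is an explicit function of the increments of \(\omega\) in \(I_v\). Finally, let
\begin{equation}\label{eq:sigma}
\sigma(s,\omega)=1+\sum_{v\in V}\eps_{|v|}\sum_{k=1}^2c_v^k(\omega)\,\rho_{v,k}(s).
\end{equation}
The \(\rho_{v,k}\) have disjoint supports and \(\eps_j\to0\). So the series converges uniformly, \(\sigma\) is continuous, and \(|\sigma-1|\le\eps\). It is non-anticipative, because \(c_v\) depends only on the path before the first signal slot of \(I_v\).

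Given a starting time \(t\), we call a vertex \(v\)
\begin{itemize}
\item \emph{past} if \(b_v\le t\), \emph{running} if \(a_v<t<b_v\), and \emph{fresh} if \(t\le a_v\);
\item \emph{future} if \(B_v\subset[t,\infty)\), and \emph{split} if it is neither past nor future.
\end{itemize}
Future vertices are fresh and their children are future. The children of a past or running vertex are past. Blocks of the same level are disjoint, so each level has at most one split vertex.

\subsection{Uniqueness of the marginals}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let \(Y\) be a solution from \((t,\omega)\), driven by a Brownian motion \(W\) for a filtration \((\cG_s)_{s\ge t}\). Write \(W(f)=\int_t^\infty f\,dW\). For each fresh \(v\), choose a key slot \(S_v\) whose interior contains none of \(s_1,\dots,s_n\). This is possible because there are \(n+1\) key slots. Let \(\mathcal N\) be the orthogonal complement of \(\{\psi_{S_v}\colon v\text{ fresh}\}\) in \(L^2([t,\infty))\), and let \(\cH=\sigma(W(f),\,f\in\mathcal N)\). Since \(\int\psi=0\) and the slots are disjoint, \(\mathcal N\) contains
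\[
\1_{[t,s_i]},\qquad\rho_{v,k}\1_{[t,s_i]},\qquad\psi_S\1_{[t,\infty)}\ \text{ for every slot \(S\) that was not chosen}.
\]

\emph{Step 1.} We claim that the ciphers \(c_v(Y)\), \(v\) fresh, are independent, uniform on the unit circle, and independent of \(\cH\).

Let \(v\) be fresh. Then \(W(\psi_{S_v})\) is independent of \(\cG_{a_v}\vee\cH\). Indeed, for \(f\in\mathcal N\), the variable \(W(f\1_{[t,a_v)})\) is \(\cG_{a_v}\)-measurable. The variables \(W(f\1_{[a_v,\infty)})\) and \(W(\psi_{S_v})\) form a Gaussian family independent of \(\cG_{a_v}\), in which \(W(\psi_{S_v})\) is uncorrelated with the rest. Since \(\sigma=1\) on key slots,
\[
c_v(Y)=Z_v\exp\big(2\pi\ii\,\Phi(W(\psi_{S_v}))\big),
\]
where \(Z_v\) is \(\cG_{a_v}\vee\cH\)-measurable and \(|Z_v|=1\). So \(c_v(Y)\) is uniform on the circle conditionally on \(\cG_{a_v}\vee\cH\). The ciphers of all cells to the left of \(I_v\) are \(\cG_{a_v}\)-measurable. Ordering any finite set of fresh cells from left to right gives the claim.

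\emph{Step 2.} If \(v\) is not fresh, then \(m_v(Y)=m_v(\omega)\). Moreover, \(\kappa_v(Y)\) is a fixed function of \(\omega\) and the variables \(W(\psi_S\1_{[t,\infty)})\), \(S\in\mathcal K_v\). Together with Step~1, this shows that the joint law of \((W(f))_{f\in\mathcal N}\) and \((c_v(Y))_{v\in V}\) is the same for all solutions. By \eqref{eq:sigma}, the volatility path is a function of the ciphers, and
\[
Y_{s_i}=\omega(t)+W(\1_{[t,s_i]})+\sum_{v\in V}\eps_{|v|}\sum_{k=1}^2c^k_v(Y)\,W(\rho_{v,k}\1_{[t,s_i]}),
\]
with convergence in \(L^2\). This proves (i).
\end{proof}

\subsection{The Feller families}
From now on, \(W\) is a two-sided Brownian motion, \(\cG_s\) is generated by its increments up to time \(s\) and the null sets, and \(\|\cdot\|_2\) is the \(L^2\)-norm of random variables. Fix \(\lambda\in[-\frac12,\frac12]\). For a depth \(J\ge0\), put
\[
m^J_v=m_v\ \text{ if }|v|<J,\qquad m^J_v=\lambda\ \text{ if }|v|=J,\qquad c^J_v=\kappa_v\,z(m^J_v).
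\]
Define \(\sigma^J\) as in \eqref{eq:sigma}, with \(c^J_v\) in place of \(c_v\) and the sum restricted to \(|v|\le J\). Then \(\|\sigma^J-\sigma\|_\infty\le2\eps_J\).

Equation \eqref{eq:SDE} with coefficient \(\sigma^J\) is solved uniquely, path by path, in finitely many steps. Start from \(\omega(\cdot\wedge t)+W_{\cdot\vee t}-W_t\) and go through the cells of level at most \(J\) from left to right. At \(I_v\), evaluate \(c=c_v^J\) on the current path and add \(\eps_{|v|}\sum_kc^k\int_t^{\cdot\vee t}\rho_{v,k}\,dW\). The integrals are defined by integration by parts.

We call the resulting process the \emph{run of depth \(J\) from \((t,\omega)\)}. It is continuous in \((t,\omega,W)\). By uniqueness it has the flow property: a run \(Y\) from \((t,\omega)\) is also the run from \((s,Y)\) for every \(s\ge t\). When a run \(Y\) is fixed, we write \(m_v,c_v,\kappa_v,R_v\) for \(m_v^J(Y),c_v^J(Y),\kappa_v(Y),R_v(Y)\). For two runs, \(\Delta\) denotes the difference of corresponding quantities.

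The first lemma shows that a fresh cell passes on its message almost without error and almost without amplification.

\begin{lemma}\label{lem:cell}
Consider two runs with the same \(W\) and the same starting time, both of depth at least \(j\). If \(v\) is fresh and \(|v|=j\), then
\[
\|R_v-m_v\|_2\le3\eta_j,\qquad\|\Delta R_v\|_2\le(1+5\eta_j)\|\Delta m_v\|_2,\qquad|\Delta c_v|\le2|\Delta m_v| .
\]
\end{lemma}

\begin{proof}
The variables \(G_S=\int\psi_S\,dW\), \(S\subset I_v\), are independent standard normals. In either run, \(\xi_S=G_S\) for \(S\in\mathcal K_v\). So the keys agree, which gives the third inequality. For \(S\in\mathcal A_{v,k}\) we have \(\xi_S=(1+\eps_jc_v^k)G_S\). Hence
\[
\hat c_v^{\,k}=c_v^k+(c_v^k+\eps_j^{-1})(\Theta_k-1),\qquad\Theta_k:=\frac{\sqrt{\pi/2}}{N_j}\sum_{S\in\mathcal A_{v,k}}|G_S| .
\]
Let \(D=\eps_j^{-1}\max_k|\Theta_k-1|\). The variable \(\Theta_k\) has mean \(1\) and variance at most \(1/N_j\), so \(\|D\|_2\le\eta_j\). Moreover,
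\[
|\hat c_v-c_v|\le3D,\qquad|\Delta(\hat c_v-c_v)|\le D|\Delta c_v|\le2D|\Delta m_v| .
\]
The maps \(\chi\) and \(\Pi\) are \(1\)-Lipschitz and \(m_v=\operatorname{Im}(\overline{\kappa_v}c_v)\). Therefore \(|R_v-m_v|\le3D\), which gives the first inequality.

If \(D\le\frac13\), then \(|\hat c_v|\le2\) in both runs. In this case
\[
R_v=\chi\big(m_v+\operatorname{Im}(\overline{\kappa_v}(\hat c_v-c_v))\big),
\]
and so \(|\Delta R_v|\le(1+2D)|\Delta m_v|\). If \(D>\frac13\), then \(|\Delta R_v|\le|\Delta\hat c_v|\le(2+2D)|\Delta m_v|\). In both cases \(|\Delta R_v|\le(1+5D)|\Delta m_v|\). Since \(\Delta m_v\) is \(\cG_{a_v}\)-measurable and \(D\) is independent of \(\cG_{a_v}\), the second inequality follows.
\end{proof}

The first inequality and downward induction on the level show that, in any run of depth \(J\),
\begin{equation}\label{eq:lambda}
\|m_v-\lambda\|_2\le\zeta_{|v|}\qquad\text{for all future \(v\) with }|v|\le J .
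\end{equation}

\begin{lemma}\label{lem:cauchy}
Let \(Y^J\) be the run of depth \(J\) from \((t,\omega)\). For \(J<J'\),
\[
E\|Y^J-Y^{J'}\|_\infty^2\le4\big(\eps_J^2+32\zeta_J^2+64\cdot2^{-J}\big).
\]
\end{lemma}

\begin{proof}
We show by downward induction on \(j=|v|\le J\) that
\begin{equation}\label{eq:ind}
\|\Delta R_v\|_2\le\Lambda_j\big(\zeta_J+2^{j-J}\1_{\{v\text{ split}\}}\big),
\end{equation}
and that the same bound holds for \(\|\Delta m_v\|_2\) if \(v\) is not past. For past \(v\) we always have \(\Delta R_v=0\).

Let \(j=J\). If \(v\) is future, use \eqref{eq:lambda} and Lemma~\ref{lem:cell}. If \(v\) is split, use that messages and readings lie in \([-\frac12,\frac12]\).

Let \(j<J\). All keys agree in the two runs, because both coefficients equal \(1\) on key slots. If \(v\) is running, its children are past. Then \(\Delta m_v=0\), the two runs have the same increments in \(I_v\), and \(\Delta R_v=0\). If \(v\) is fresh, it has at most one split child, and none unless \(v\) is split. Averaging \eqref{eq:ind} over the two children gives
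\[
\|\Delta m_v\|_2\le\Lambda_{j+1}\big(\zeta_J+2^{j-J}\1_{\{v\text{ split}\}}\big).
\]
Lemma~\ref{lem:cell} completes the induction.

Since the keys agree, we get \(\|\Delta c_v\|_2\le4(\zeta_J+2^{j-J}\1_{\{v\text{ split}\}})\) whenever \(v\) is not past. On cells of level greater than \(J\), the two volatilities differ by at most \(\eps_J\). The cells have total length at most \(1\), and each level has at most one split vertex. Thus
\[
E\int_t^\infty\big|\sigma^J(s,Y^J)-\sigma^{J'}(s,Y^{J'})\big|^2ds\le\eps_J^2+32\zeta_J^2+32\sum_{j\le J}2^{-j}4^{j-J}.
\]
Doob's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii), except for the memory, and of (iii)]
By Lemma~\ref{lem:cauchy}, there is an adapted continuous process \(Y\) with \(E\|Y^J-Y\|_\infty^2\to0\), uniformly in \((t,\omega)\). Since \(\sigma^J\to\sigma\) uniformly and \(\sigma\) is bounded and continuous, \(Y\) is a strong solution of \eqref{eq:SDE}. Let \(P^\lambda_{t,\omega}\) be its law, and write \(\cE^{\lambda,J}_t(\varphi)(\omega)=E[\varphi(Y^J)]\).

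Let \(\varphi\) be bounded and Lipschitz for the metric \(\sum_{k\ge1}2^{-k}(1\wedge\sup_{[-k,k]}|\omega-\omega'|)\). The functions \(\cE^{\lambda,J}(\varphi)\) are continuous on \(\R\times\Omega\) and converge uniformly to \(\cE^\lambda(\varphi)\). Hence \((t,\omega)\mapsto P^\lambda_{t,\omega}\) is weakly continuous, which is the Feller property.

For \(t<s\), the flow property and the independence of the increments of \(W\) give \(\cE_t^{\lambda,J}(\cE^{\lambda,J}_s(\varphi))=\cE^{\lambda,J}_t(\varphi)\). The inner functions converge uniformly to a bounded continuous function, so we may let \(J\to\infty\). This yields
\[
P^\lambda_{t,\omega}=\int P^\lambda_{s,\omega'}\,P^\lambda_{t,\omega}(d\omega').
\]
Borel kernels preserve upper semianalyticity \cite[Proposition~7.48]{BS}. Every \(\varphi\in\USA_b(\Omega)\) lies between two Borel functions with the same \(P^\lambda_{t,\omega}\)-integral, so the tower property holds on \(\USA_b(\Omega)\). The other requirements of Definition~\ref{def:CE} follow from monotone convergence and the fact that \(P^\lambda_{t,\omega}\) is concentrated on \([\omega]_t\) and depends only on this set. As \(\sigma\le2\), the expectation \(\cE^\lambda\) is diffusive.

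For \(t=0\), all vertices are future. Let \(v_j\) be the word consisting of \(j\) zeros. Letting \(J\to\infty\) in \eqref{eq:lambda} gives \(E^{P^\lambda_{0,\omega}}|m_{v_j}-\lambda|^2\le\zeta_j^2\), which is summable by \eqref{eq:sums}. So \(m_{v_j}\to\lambda\) holds \(P^\lambda_{0,\omega}\)-almost surely. This proves (iii).
\end{proof}

\subsection{The memory estimate}
We first track how a change of the history travels up the tree.

\begin{lemma}\label{lem:prop}
Consider the runs of depth \(J\) from \((t,\omega)\) and \((t,\omega')\), with the same \(W\). Let \((q_l)\) be non-negative numbers such that \(\|\Delta R_w\|_2\le q_{|w|}\) for every past or running \(w\) with \(|w|\le J\). Let \(|v|=j\le J\). If \(v\) is future, then \(\Delta c_v=0\). If \(v\) is fresh and split, then
\[
\|\Delta c_v\|_2\le8\sum_{l>j}2^{j-l}q_l .
\]
\end{lemma}

\begin{proof}
For future vertices, Lemma~\ref{lem:cell} and downward induction give \(\Delta m_v=\Delta R_v=\Delta c_v=0\). Let \(M_j=\|\Delta m_v\|_2\) if level \(j\) has a fresh split vertex \(v\), and \(M_j=0\) otherwise. Then \(M_J=0\). Each child of a fresh split vertex is past, running, future, or fresh and split, and at most one is of the last kind. By Lemma~\ref{lem:cell},
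\[
M_j\le q_{j+1}+\tfrac12(1+5\eta_{j+1})M_{j+1}.
\]
Iterating and using \eqref{eq:sums}, we get \(M_j\le4\sum_{l>j}2^{j-l}q_l\). Finally, \(\|\Delta c_v\|_2\le2M_j\).
\end{proof}

The next lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:memory}
Let \(p>2\) and let \(\varphi\) be as in \eqref{eq:test}. If \(\omega=\omega'\) on \((-\infty,t-1]\cup\{t\}\), then
\[
|\cE^\lambda_t(\varphi)(\omega)-\cE^\lambda_t(\varphi)(\omega')|\le C\,\|\omega-\omega'\|_{L^p(t-1,t)}.
\]
The constant does not depend on \(t\). It depends on \(\varphi\) only through \(\|\nabla g\|_\infty\), \(\|\nabla^2g\|_\infty\), \(\|\phi\|_{L^1}\) and \(\|\phi\|_\infty\).
\end{lemma}

\begin{proof}
Let \(Y,Y'\) be the runs of depth \(J\) from \((t,\omega)\) and \((t,\omega')\), and put \(\delta=\|\omega-\omega'\|_{L^p(t-1,t)}\). It suffices to prove \(|E[\varphi(Y)-\varphi(Y')]|\le C\delta\) with \(C\) independent of \(J\). All vertices below have level at most \(J\). Since \(p>2\), we can fix \(\vartheta\) with \(\frac12+\frac1p<\vartheta<1\).

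\emph{Step 1: The ciphers.} We show that
\begin{equation}\label{eq:cipher}
\|\Delta c_v\|_2\le C2^{\vartheta|v|}\delta\qquad\text{for all split }v.
\end{equation}
For a slot \(S\) of level \(j\),
\[
\xi_S(Y)=\xi_S(\omega(\cdot\wedge t))+\int_t^\infty\psi_S\,dY .
\]
Since \(\omega(t)=\omega'(t)\), H\"older's inequality shows that the first terms for \(Y\) and \(Y'\) differ by at most \(\|\psi_S'\|_{L^{p/(p-1)}}\delta=C\tau_j^{-1/2-1/p}\delta\). Also, for \(|v|=j\),
\[
|\Delta\kappa_v|\le C\sum_{S\in\mathcal K_v}|\Delta\xi_S|,\qquad|\Delta R_v|\le2|\Delta\kappa_v|+\frac{C}{\eps_jN_j}\sum_{S\in\mathcal A_{v,1}\cup\mathcal A_{v,2}}|\Delta\xi_S| ,
\]
and \(\eps_j^{-1}\tau_j^{-1/2-1/p}\le C2^{\vartheta j}\). So \(|\Delta R_v|\le C2^{\vartheta j}\delta\) if \(v\) is past.

Let \(v\) be running. On its key slots the stochastic integrals agree, and its children are past. Therefore \(|\Delta\kappa_v|\), \(|\Delta m_v|\) and \(|\Delta c_v|\) are all bounded by the constant \(C2^{\vartheta j}\delta\). On a slot \(S\in\mathcal A_{v,k}\), the stochastic integrals differ by \(\eps_j\Delta c_v^k\int_t^\infty\psi_S\,dW\). It follows that \(\|\Delta R_v\|_2\le C2^{\vartheta j}\delta\).

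Thus Lemma~\ref{lem:prop} applies with \(q_l=C2^{\vartheta l}\delta\). As \(\vartheta<1\), it gives \eqref{eq:cipher} for the fresh split vertices as well.

\emph{Step 2: The influence of the noise in one cell.} Let \(v\) be split and \(|v|=j\). Let \(a\) be the larger of \(t\) and the left endpoint of the first signal slot of \(I_v\). Reverse the sign of the increments of \(W\) on \([a,b_v]\), and denote the resulting quantities by a tilde. We claim that
\begin{equation}\label{eq:flip}
E\big[\|Y-\widetilde Y\|_\infty^2\,\big|\,\cG_a\big]\le C2^{-j},
\end{equation}
and likewise for \(Y'\). The two paths agree up to time \(a\). On \([a,b_v]\) the bound follows from Doob's inequality, because \(\sigma^J\le2\) and \(b_v-a\le2^{-j}\).

Now condition on \(\cG_{b_v}\). By the flow property, \(Y\) and \(\widetilde Y\) are runs with starting time \(b_v\), driven by the same increments. For this starting time no vertex is running, and the readings of all past vertices other than \(v\) agree. Lemma~\ref{lem:prop} with \(q_l=\1_{\{l=j\}}\) gives
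\[
E\Big[\int_{b_v}^\infty|\sigma^J(s,Y)-\sigma^J(s,\widetilde Y)|^2ds\,\Big|\,\cG_{b_v}\Big]\le64\sum_{l<j}2^{-l}4^{l-j}\le64\cdot2^{-j}.
\]
Another application of Doob's inequality proves \eqref{eq:flip}.

\emph{Step 3: Conclusion.} Write \(L(Y)=\int\phi Y\,dr\) and \(\bar\phi(r)=\int_r^\infty\phi\). Then
\[
\varphi(Y)-\varphi(Y')=\big\langle\Gamma,L(Y)-L(Y')\big\rangle,\qquad\Gamma:=\int_0^1\nabla g\big(xL(Y)+(1-x)L(Y')\big)\,dx .
\]
Since \(Y_t=Y'_t\) and the ciphers of future vertices agree, integration by parts gives
\[
L(Y)-L(Y')=\int_{t-1}^t\phi\,(\omega-\omega')\,dr+\sum_{v\text{ split}}\eps_{|v|}\sum_{k=1}^2\Delta c_v^k\,Z_{v,k},\qquad Z_{v,k}:=\int_t^\infty\bar\phi\,\rho_{v,k}\,dW .
\]
The first term contributes at most \(C\delta\).

Fix a split \(v\) of level \(j\) and apply the sign change of Step~2. It preserves the law of \(W\) and the \(\cG_a\)-measurable variable \(\Delta c_v\), and it maps \(Z_{v,k}\) to \(-Z_{v,k}\). Hence
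\[
E\big[\Delta c_v^k\langle\Gamma,Z_{v,k}\rangle\big]=\tfrac12E\big[\Delta c_v^k\langle\Gamma-\widetilde\Gamma,Z_{v,k}\rangle\big].
\]
We have \(|\Gamma-\widetilde\Gamma|\le C(\|Y-\widetilde Y\|_\infty+\|Y'-\widetilde Y'\|_\infty)\) and \(E[|Z_{v,k}|^2\mid\cG_a]\le C2^{-j}\). By \eqref{eq:flip} and the conditional Cauchy--Schwarz inequality, the right side is at most \(C2^{-j}E|\Delta c_v|\) in absolute value. Each level has at most one split vertex, so \eqref{eq:cipher} yields
\[
\big|E[\varphi(Y)-\varphi(Y')]\big|\le C\delta+C\delta\sum_{j\ge0}2^{(\vartheta-1)j}\le C\delta .\qedhere
\]
\end{proof}

\section{The homogeneous and the sublinear case}\label{sec:hom}

The coefficient \eqref{eq:sigma} depends on time. Adding a clock to the state places the example in the homogeneous theory of \cite{CK}.

\begin{corollary}\label{cor:hom}
Let \(d=2\) and \(n\in\N\).
\begin{enumerate}
\item[\textup{(i)}] There is a continuum of distinct homogeneous linear Feller expectations with the same \(n\)-dimensional distributions. They are diffusive and have \(L^p\)-memory for every \(p>2\).
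\item[\textup{(ii)}] There is a homogeneous sublinear expectation \(\overline\cE\) that has these \(n\)-dimensional distributions too, and hence is linear on the functions of any \(n\) given time points, while
\[
\overline\cE_0(\1_A)(\omega)=\overline\cE_0(\1_{A^c})(\omega)=1
\]
for some \(\omega\) and some Borel set \(A\).
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For \(\omega=(\omega^0,\omega^1)\), let \(o=o(t,\omega)=t-\omega^0(t)\). Take \(Y\) with law \(P^\lambda_{t-o,\,\theta_o\omega^1}\), and let \(\mathbf P^\lambda_{t,\omega}\) be the law of
\begin{equation}\label{eq:clock}
\big(\omega^0(\cdot\wedge t)+(\cdot-t)^+,\ \theta_{-o}Y\big).
\end{equation}
This law is concentrated on \([\omega]_t\), depends only on that set, and is continuous in \((t,\omega)\). Under it, \(o(s,X)=o(t,\omega)\) for all \(s\ge t\). So the tower property and diffusivity carry over from Theorem~\ref{thm:main}. Replacing \((t,\omega)\) by \((0,\theta_t\omega)\) changes \(o\) to \(o-t\) and leaves the law of \(Y\) unchanged. This gives \(\mathbf P^\lambda_{0,\theta_t\omega}=\mathbf P^\lambda_{t,\omega}\circ\theta_t^{-1}\), which is homogeneity.

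Two histories with the same present value have the same \(o\) and the same future clock. A change in the past of \(\omega^0\) therefore enters only through \(\varphi\), which is \(L^1\)-Lipschitz. A change in the past of \(\omega^1\) is covered by Lemma~\ref{lem:memory}, applied to translates of \(g\) and \(\phi\). This proves \(L^p\)-memory. The \(n\)-dimensional distributions agree by Theorem~\ref{thm:main}(i). If \(\omega^0(0)=0\), the laws \(\mathbf P^\lambda_{0,\omega}\) are mutually singular by Theorem~\ref{thm:main}(iii).

(ii) Consider the equation in \(\R^2\) with drift \((1,0)\) and volatility
\[
\Sigma(s,\omega)=\big(0,\ \sigma(\omega^0(s),\theta_{o(s,\omega)}\omega^1)\big).
\]
These coefficients are bounded, continuous and non-anticipative, and \(\Sigma(s+t,\omega)=\Sigma(s,\theta_t\omega)\). For such coefficients, the supremum \(\overline\cE_t(\varphi)(\omega)\) of \(E^P[\varphi]\) over all solution laws \(P\) from \((t,\omega)\) is a homogeneous sublinear expectation. This is \cite[Theorems~2.21 and~2.22]{CK} with a single action and zero cost. The solutions are the processes \eqref{eq:clock}, where \(Y\) is any solution of \eqref{eq:SDE} from \((t-o,\theta_o\omega^1)\). So the two assertions follow from parts (i) and (iii) of Theorem~\ref{thm:main}.
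\end{proof}

\section{Connection to related concepts}\label{sec:related}

We close with two readings of the results and a comment on the exponent.

A homogeneous Feller expectation defines an evolutionary semigroup \(T_s\varphi=\cE_0(\varphi\circ\theta_s)\) on the bounded continuous functions of the past; see \cite{DKK} and \cite[Definition~2.17]{CK}. By Theorem~\ref{thm:comp}, such a semigroup is determined by the orbits of the functions \(f(X_0)\) if it is diffusive with \(L^p\)-memory for some \(p<2\). By Corollary~\ref{cor:hom}, for \(p>2\) it need not be determined even by the orbits of all functions of \(n\) past values.

In financial terms, each \(\cE^\lambda\) from Theorem~\ref{thm:main} is a path-dependent volatility model for one asset, with prices that are continuous in time and history. At every date and after every history, these models give the same price to every European option. They also agree on every bounded claim that depends on \(n\) dates and the realized variance. Nevertheless, their laws from time \(0\) are mutually singular.

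The exponent \(2\) enters both proofs through the same quantity. A Brownian fluctuation over a time \(h\) has \(L^p\)-norm of order \(h^{1/2+1/p}\). For \(p<2\) this is \(o(h)\), and the shape of the path between grid points can be discarded. For \(p>2\) it is much larger than \(h\), which leaves room for the shape to carry an influence of order \(h\) on the future. Neither argument reaches \(p=2\). Whether Theorem~\ref{thm:comp} holds for \(L^2\)-memory remains open.

\appendix

\section{On one-dimensional distributions of Borel functions}

The definition of memory imposes no continuity in the present value. The proof of Theorem~\ref{thm:comp} therefore needs the following extension.

\begin{lemma}\label{lem:borel}
Let \(\cE,\hE\) be convex expectations, \(t<s\) and \(\omega\in\Omega\). If \(\cE_t(f(X_s))(\omega)\le\hE_t(f(X_s))(\omega)\) for all \(f\in C_b(\R^d)\), then the same holds for all bounded Borel \(f\).
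\end{lemma}

\begin{proof}
Let \(\alpha,\ha\) be the penalty functions at \((t,\omega)\). For a finite signed measure \(\nu\) on \(\R^d\), let
\[
\beta(\nu)=\inf\{\ha(Q)\colon Q\in\mathfrak P(\Omega),\ Q\circ X_s^{-1}=\nu\},\qquad\inf\varnothing=\infty .
\]
Since \(\ha\) has compact sublevel sets and \(X_s\) is continuous, the infimum is attained when it is finite, and \(\beta\) has weakly compact sublevel sets. So \(\beta\) is proper, convex and lower semicontinuous. By \eqref{eq:rep}, its conjugate on \(C_b(\R^d)\) is \(f\mapsto\hE_t(f(X_s))(\omega)\). For \(P\in\mathfrak P(\Omega)\), the Fenchel--Moreau theorem, the hypothesis and \eqref{eq:dual} give
\[
\beta(P\circ X_s^{-1})=\sup_{f\in C_b(\R^d)}\big(E^P[f(X_s)]-\hE_t(f(X_s))(\omega)\big)\le\alpha(P).
\]
Thus, whenever \(\alpha(P)<\infty\), there is \(Q\) with \(Q\circ X_s^{-1}=P\circ X_s^{-1}\) and \(\ha(Q)\le\alpha(P)\). The claim follows from \eqref{eq:rep}.
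\end{proof}

\end{document}
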